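# How fast can space dilation learn a preconditioner? A tight lower bound for linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao's space dilation method combines exact steepest descent steps with rank-one corrections of the preconditioner. If the symmetrized log det divergence between the matrix and the identity is at most $D$, then $K$ steps multiply the optimality gap by at most $(4\sqrt{D/K})^K$. A faster rate $(C/K)^K$ was also announced. I show that

*the slower rate is the true worst case over all dimensions, up to an absolute constant in the base, whenever $1/K\le D\le K$.*

The hard instance is a tridiagonal Toeplitz matrix. It remains hard if each step picks the direction between the gradient $g$ and $Ag$ that reduces the divergence most. In dimension $n$, and for fixed $D$, the worst average contraction ratio is $\min\{K^{-1/2},n/K\}$, up to constants and a factor $\log K$ in the second term. Finally, a different direction in the plane of $g$ and $Ag$ gives $(9D/K)^K$ in every dimension.

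## 1 Introduction and background

We minimize $f(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle$ with $A\in\mathbb S^n_{++}$ and $n\ge2$. Arithmetic is exact and, as in [Gao26], the algorithms are given $f(x^\star)$. Conditioning is measured by the symmetrized log det divergence

$$V(A):=\operatorname{tr}(A+A^{-1}-2I)=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.$$

If $V(A)\le D$, all eigenvalues lie in $[1/(D+2),\,D+2]$.

### 1.1 Steepest descent with space dilation

Let $g$ be the normalized gradient, $a=\langle g,Ag\rangle$ and $c=\langle g,A^{-1}g\rangle$. An exact steepest descent step multiplies the optimality gap by $r=1-\frac1{ac}$. I will also use

$$t:=ac-1=\frac r{1-r}.$$

A space dilation along a unit vector $v$ replaces $A$ by $PAP$, where $P=I+(\sqrt\tau-1)vv^\top$. It changes $V$ by $(\tau-1)\langle v,Av\rangle+(\tau^{-1}-1)\langle v,A^{-1}v\rangle$. The best coefficient and the resulting decrease of $V$ are therefore

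$$\tau(v)=\sqrt{\frac{\langle v,A^{-1}v\rangle}{\langle v,Av\rangle}},\qquad \Delta(v)=\big(\|v\|_A-\|v\|_{A^{-1}}\big)^2.$$

Here is Algorithm 3 of [Gao26], with the descent step written out.

> **Algorithm A.** Dilation along $g$ or $Ag$
>
> **input** $A,b,x$
> **for** $k=1,\dots,K$
> &emsp;compute $g,a,c,t$
> &emsp;**if** $\min\{a,c\}\le\sqrt{1+t/2}$ **then** $v=g$ **else** $v=Ag/\|Ag\|$
> &emsp;let $P=I+(\sqrt{\tau(v)}-1)vv^\top$
> &emsp;let $x\leftarrow P^{-1}(x-\nabla f(x)/a)$, $A\leftarrow PAP$, $b\leftarrow Pb$
> **end for**

I call the two branches *$g$-steps* and *$Ag$-steps*. A subscript $k$ refers to iteration $k$, and $V_k=V(A_k)$. The relative gap after $K$ steps is

$$\rho_K:=\frac{f(x^{K+1})-f(x^\star)}{f(x^1)-f(x^\star)}=r_1r_2\cdots r_K.$$

### 1.2 Two rates

Algorithm A satisfies $\Delta_k\ge r_k^2/16$ (Lemma 1). Summing over $k$ and applying AM–GM gives

$$\rho_K\le\Big(4\sqrt{V(A)/K}\Big)^K.\tag{1}$$

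Up to the constant, this is Theorem 3 of [Gao26]. Theorem 2 of the same post states $\rho_K\le(C/K)^K$, but the argument given there only yields (1). Which rate describes the algorithm?

One may also ask whether a better switching rule would help. Call a method a **cone method** if it follows Algorithm A, except that each $v$ may be any unit vector such that

- $v$ is a nonnegative combination of $g$ and $Ag$;
- $\Delta(v)$ is at least the decrease that Algorithm A would obtain from the same $A$ and $g$.

The rule may know $A$ and $K$ in advance. Examples are Algorithm A itself and the greedy rule that maximizes $\Delta$ over the cone. Every cone method satisfies (1).

### 1.3 The limits of learning to precondition

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For all $n\ge2$, $K\ge1$ and $1/K\le D\le K$, there is an instance of dimension at most $n$ with $V(A)\le D$ on which every cone method has*

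$$\rho_K\ge\Big(c_0\min\Big\{\sqrt{\frac DK},\ \frac nK\Big\}\Big)^K.$$

So (1) is tight in both $D$ and $K$ once $n\ge\sqrt{DK}$. Taking $D=1$ and $K=n^2$ shows that a bound $(C/K)^K$ for Algorithm A requires $C\ge c_0n$. In particular, $C$ cannot be a function of the divergence alone.

For fixed $D$, the term $n/K$ is also right up to a logarithm.

**Theorem 2.** *Run Algorithm A on any instance in dimension $n$ with $V(A)\le D$ and $r_1>0$. There is a constant $C_D$, depending only on $D$, such that for all $k\ge1$ and $K\ge2$,*

$$r_k\ge\frac1{r_1^{-1}+4(D+2)^2(k-1)},\qquad\sum_{k=1}^Kr_k\le C_D\,n\log K.$$

*Consequently $\rho_K\le(C_Dn\log K/K)^K$ for all $K\ge2$, and $\rho_K\le(3C_Dn/K)^K$ for infinitely many $K$. On every such instance, $\rho_K=K^{-(1+o(1))K}$.*

For fixed $D$, the worst-case behavior thus changes at $K\approx n^2$, up to logarithms. I do not know whether the factor $\log K$ in the bound on $\rho_K$ can be removed for all $K$.

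The obstruction disappears if $v$ may leave the cone.

**Theorem 3.** *Algorithm B (Section 5) makes one steepest descent step and one dilation along a vector in $\operatorname{span}\{g,Ag\}$ per iteration. It satisfies $\rho_K\le(9V(A)/K)^K$ on every instance.*

A few words on earlier work. Space dilation is due to Shor [Sho85]. The idea of turning a poor step into a better preconditioner comes from [MON04] and [DH07]. For conjugate gradients, rates of order $(C/K)^K$ under Hilbert–Schmidt or trace–determinant assumptions are classical [Win80, Kap94].

Lower bounds that hold for all Krylov or matrix–vector methods, such as [Nes04, DEM26], cannot give Theorem 1, since Algorithm B is such a method. Theorem 1 is closer in spirit to negative results for particular algorithms, such as [LJH26] for Barzilai–Borwein. I know of no earlier lower bound specific to Algorithm A.

The hard matrix is a tridiagonal chain, as in [Nes04]. The usual chain argument ends after $n$ steps, whereas we must follow the algorithm for about $n^2/D$ steps while it changes the matrix. I borrow two further ideas. One is Akaike's monotonicity for steepest descent [Aka59]. The other is that multiplying a Lanczos starting vector by $A-sI$ performs a shifted QR step [KG83].

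## 2 One step of space dilation

Fix a step with $r>0$, and mark quantities of the next step with $+$. Write $Ag=ag+\beta h$, where $\beta>0$ and $h\perp g$ is a unit vector. Applying $A^{-1}$ and pairing with $g$ and $h$ gives

$$\langle g,A^{-1}h\rangle=-\frac t\beta,\qquad\langle h,A^{-1}h\rangle=\frac{at}{\beta^2}.\tag{2}$$

**Lemma 1.** *Algorithm A satisfies $|\log\tau|\ge r/4$. Every cone method satisfies*

$$|\log\tau|\le\sqrt\Delta,\qquad r\le4\sqrt\Delta,\qquad|\log a|\le5\sqrt\Delta.$$

*Proof.* For every unit vector $v$,

$$\Delta=\|v\|_A\|v\|_{A^{-1}}\big(\tau^{1/2}-\tau^{-1/2}\big)^2\ge\log^2\tau.$$

By the definition of a cone method, it suffices to prove the remaining claims for Algorithm A.

**Case 1.** $v=g$. Then $\tau^2=c/a$, and the switching rule gives $\max\{\tau^2,\tau^{-2}\}\ge\frac{1+t}{1+t/2}=\frac1{1-r/2}$. Hence $|\log\tau|\ge r/4$. Put $s=\tau a=\sqrt{1+t}$. Then

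$$4\sqrt\Delta\ge r\sqrt s=s^{1/2}-s^{-3/2}\ge\log s,$$

so $|\log a|\le\log s+|\log\tau|\le5\sqrt\Delta$.

**Case 2.** $v=Ag/\|Ag\|$. With $d=\langle h,Ah\rangle$,

$$\tau^{-2}=a^2+2\beta^2+\beta^2d/a,\qquad\text{so}\qquad\tau^{-1}\ge a>\sqrt{1+t/2}.\tag{3}$$

Thus $|\log\tau|\ge\log a\ge\frac12\log(1+t/2)\ge r/4$. □

The inequality in [Gao26] is $\Delta\ge r^2/4$, but its derivation drops the square roots of the Rayleigh quotients. At the switching threshold, $\Delta\sim r^2/16$ as $r\to0$. Only the constant is affected.

Now let $\Pi=\operatorname{span}\{g,h\}$. In the decomposition $(g,h,\Pi^\perp)$,

$$A=\begin{pmatrix}a&\beta&0\\ \beta&d&u^\top\\0&u&N\end{pmatrix}.$$

I call $N$ the **tail**. Let $q\in\Pi^\perp$ be a unit vector with $u=\|u\|q$. For $\zeta\in\mathbb C$, let $T=\det(N-\zeta I)$, and let $M$ be the determinant of the compression of $N-\zeta I$ to $\Pi^\perp\cap q^\perp$.

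A direction in the cone has the form $v=g\cos\varphi+h\sin\varphi$ with $0\le\varphi\le\arctan(\beta/a)$. Define

$$p=1+(\tau-1)\sin^2\varphi,\qquad\mu=1+(\tau-1)\frac{\sin\varphi\,(a\cos\varphi+\beta\sin\varphi)}\beta.$$

Since $a\sin\varphi\le\beta\cos\varphi$, both $p$ and $\mu$ lie between $1$ and $\tau$. This is the property of the cone that drives the lower bound. Finally, put

$$s=\frac{\tau a}p,\qquad\beta'=\frac{\sqrt\tau\,\mu}p\,\beta,\qquad S=\frac{p\|u\|^2}{\beta'^2+p\|u\|^2},\qquad\ell=\log\frac1{1-S}.$$

If $n=2$, the tail is empty, $S=0$, and all terms involving $q$ or $M$ are omitted. By Lemma 1, every cone method satisfies

$$|\log(\beta'/\beta)|\le\tfrac32\sqrt\Delta,\qquad|\log s|\le6\sqrt\Delta.\tag{4}$$

The next gradient is $-\|\nabla f(x)\|(\beta/a)Ph$, and $\|Ph\|^2=p$. The sign of $g$ plays no role, so take $g^+=Ph/\sqrt p$. Let $w=P^{-1}g/\|P^{-1}g\|$.

**Lemma 2.** *The vectors $w,g^+$ form an orthonormal basis of $\Pi$. In the decomposition $(w,g^+,\Pi^\perp)$,*

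$$A^+=\begin{pmatrix}s&\beta'&0\\ \beta'&a^+&\sqrt p\,u^\top\\0&\sqrt p\,u&N\end{pmatrix},\qquad(\beta^+)^2=\frac{\beta'^2}{1-S}.\tag{5}$$

*Moreover,*

$$d^+-s=S\big(\langle q,Nq\rangle-s\big),\qquad\|u^+\|\ge\sqrt{S(1-S)}\,\big|\langle q,Nq\rangle-s\big|,\tag{6}$$

$$T^+=(1-S)T+S(s-\zeta)M,\tag{7}$$

$$(s-\zeta)T=(d^+-\zeta)T^+-\|u^+\|^2M^+,\tag{8}$$

$$t^+=\kappa\,t\,\Big(1+\frac S{1-S}\,s\,\langle q,N^{-1}q\rangle\Big),\qquad\kappa:=(\mu/p)^2.\tag{9}$$

*Proof.* We have $\langle P^{-1}g,Ph\rangle=0$ and $\|P^{-1}g\|^2=p/\tau$. Also $A^+P^{-1}g=PAg\in\Pi$ and $\langle Ph,PAg\rangle=\mu\beta$. These give the first column of (5). For $z\perp\Pi$ we have $Pz=z$ and $\langle z,A^+Ph\rangle=\langle z,AP^2h\rangle=p\langle z,u\rangle$, which give the other blocks.

The second column of (5) gives the formula for $\beta^+$ and shows that

$$h^+=\sqrt{1-S}\,w+\sqrt S\,q.$$

The compression of $A^+$ to $(g^+)^\perp$ is $\operatorname{diag}(s,N)$. The new tail acts on the span of $y=\sqrt{1-S}\,q-\sqrt S\,w$ and $\Pi^\perp\cap q^\perp$. Computing $\langle h^+,A^+h^+\rangle$ and $\langle y,A^+h^+\rangle$ gives (6).

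In this basis, $N^+-\zeta I$ is obtained from $N-\zeta I$ in two operations. Multiply the row and column of $q$ by $\sqrt{1-S}$, then add $S(s-\zeta)$ to their common entry. This proves (7). Expanding the determinant of $\operatorname{diag}(s,N)-\zeta I$ along $h^+$ proves (8).

Finally, (2) and Cramer's rule give $t=\beta^2\det N/\det A$. Combine this with $\det A^+=\tau\det A$, with (5), and with (7) at $\zeta=0$ to get (9). □

In particular, $r_1>0$ implies $r_k>0$ for every $k$.

## 3 The lower bound

Let $A_{n,\theta}$ be the $n\times n$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $\theta>0$. Take $b=e_1$ and $x^1=0$.

**Proposition 1.** *There is an absolute constant $\varepsilon\in(0,\frac12]$ such that, whenever $\varepsilon^{-8}\le n\le K\le\varepsilon^8n/\theta^2$, every cone method on $A_{n,\theta}$ has $\rho_K\ge(\theta^2/5)^K$.*

By Kantorovich's inequality, plain steepest descent has $r\le4\theta^2$ on this matrix. So for order $n/\theta^2$ iterations, learning improves on this guarantee by at most a factor of $20$ per step.

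Throughout the proof, $\varepsilon$ is small and $O(\cdot)$ hides absolute constants. Put $\mathcal E=n\theta^2$ and $\omega=\theta/\varepsilon$. The assumptions imply $\theta\le\varepsilon^4$ and $\omega\le\varepsilon^3$. They also give

$$V_1\le\frac{2\mathcal E}{1-2\theta}\le4\mathcal E\le n,\qquad\|A_k-I\|^2\le(V_1+2)V_1\le8n^2\theta^2,\tag{10}$$

$$\sum_{k\le K}\sqrt{\Delta_k}\le\sqrt{KV_1}\le2\varepsilon^4n.\tag{11}$$

The method might create a few large eigenvalues, so I use a potential that discounts them:

$$\psi(\lambda)=\omega^2\log\Big(1+\frac{(\lambda-1)^2}{\omega^2}\Big).$$

For $\lambda>0$ it satisfies

$$\psi(\lambda)\le\sqrt{1+\omega^2}\,\frac{(\lambda-1)^2}\lambda,\qquad\psi(\lambda)\le\log\big(1+(\lambda-1)^2\big)\le3\log^2\lambda.\tag{12}$$

For the first bound, use $\log(1+x)\le x/\sqrt{1+x}$ and the Cauchy–Schwarz inequality $\lambda^2\le(1+\omega^2)(1+(\lambda-1)^2/\omega^2)$. For the second, use concavity of the logarithm, then check $\lambda\le1$, $1\le\lambda\le2$ and $\lambda\ge2$ separately.

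Let $\mathcal K_{k,j}=\operatorname{span}\{g_k,\dots,A_k^{j-1}g_k\}$. The potential beyond depth $j$ is

$$\Phi_{k,j}=\omega^2\log\det\Big(\big[I+(A_k-I)^2/\omega^2\big]\text{ compressed to }\mathcal K_{k,j}^\perp\Big),$$

with value $0$ if that subspace is trivial. The matrix in brackets is at least $I$, and the compression of $(A-I)^2$ to $\Pi^\perp$ is $(N-I)^2+uu^\top$. Therefore

$$\operatorname{tr}\psi(N_k)\le\Phi_{k,2}\le\operatorname{tr}\psi(A_k)\le\sqrt{1+\omega^2}\,V_k.\tag{13}$$

### 3.1 The method learns almost nothing

By (5), $\ell_k=\log(\beta_{k+1}^2/\beta_k'^2)$. This telescopes up to the errors bounded in (4). Since $\beta_1=\theta$ and $\log(8n^2)\le4\sqrt n\le4\varepsilon^4n$,

$$U:=\sum_{k\le K}\ell_k\le\log(8n^2)+3\sum_{k\le K}\sqrt{\Delta_k}\le10\varepsilon^4n.$$

Take $\zeta=1+i\omega$, so that $\operatorname{tr}\psi(N)=2\omega^2\log(|T|/\omega^{n-2})$. In the basis used for Lemma 2, $M/T^+$ is a diagonal entry of $(N^+-\zeta I)^{-1}$. Hence $|M|\le|T^+|/\omega$, and (7) gives

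$$\frac{|T|}{|T^+|}\le\frac{1+S+S|s-1|/\omega}{1-S}\le\frac{1+S|s-1|/\omega}{(1-S)^2}.$$

For $x,y\ge0$, Bernoulli's inequality gives $\log(1+xy)\le(1+x)\log(1+y)$. Also $\log(1+|s-1|)\le|\log s|$. It follows that

$$\operatorname{tr}\psi(N)-\operatorname{tr}\psi(N^+)\le4\omega^2\ell+2(\omega^2+\omega S)|\log s|.$$

Sum over $k$, using (4), Cauchy–Schwarz and $S_k^2\le\ell_k$. The total loss is at most

$$4\omega^2U+12\omega^2\sqrt{KV_1}+12\omega\sqrt{UV_1}=O(\varepsilon)\mathcal E.$$

Initially, $\|N_1-I\|\le2\theta$ and $\|N_1-I\|_F^2=2(n-3)\theta^2$. So $\operatorname{tr}\psi(N_1)\ge(1-2\varepsilon^2)\,2(n-3)\theta^2$. With (10) and (13), we conclude that

$$\Phi_{K+1,2}\ge(2-O(\varepsilon))\mathcal E,\qquad\sum_{k\le K}\Delta_k=V_1-V_{K+1}=O(\varepsilon)\mathcal E.\tag{14}$$

### 3.2 What is not learned slows the method down

A large remaining divergence is not yet a lower bound, because the gradient might avoid the badly scaled directions. To exclude this, I track how much of the gradient reaches each depth. Define

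$$Y_{k,j}=\operatorname{dist}\big(A_k^jg_k,\mathcal K_{k,j}\big)\prod_{i<k}\frac{\beta_i}{\sqrt{p_i}},\qquad\mathrm{err}_k=2\psi(s_k)+\omega^2|\log\tau_k|.$$

**Lemma 3.** *For every $k\ge1$ and $j\ge2$ there is a number $R=R_{k,j}\ge0$, equal to zero if $j\ge n$, such that*

$$Y_{k+1,j}\ge Y_{k,j+1},\qquad\Phi_{k+1,j}\le\Phi_{k,j+1}+2R^2+\mathrm{err}_k.\tag{15}$$

*If $R>0$, then also*

$$Y_{k+1,j}=R\,Y_{k,j},\qquad\Phi_{k+1,j}\le\Phi_{k,j}+\mathrm{err}_k.\tag{16}$$

*Proof.* Drop the index $k$. Write $B=A^+$, $E=B-I$ and $Q(z)=\|z\|^2+\|Ez\|^2/\omega^2$.

First consider the dilation. By (5), for $j\ge2$ the pairs $(B,w)$ and $(A,g)$ have the same Krylov space $\mathcal K_j$, and

$$\pi_j:=\operatorname{dist}(B^jw,\mathcal K_j)=\frac{\beta'\sqrt p}\beta\operatorname{dist}(A^jg,\mathcal K_j).\tag{17}$$

On $\Pi^\perp$, passing from $(A-I)^2$ to $E^2$ only multiplies the rank-one term $uu^\top$ by $p$. Thus

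$$\omega^2\log\det\big(Q|_{\mathcal K_j^\perp}\big)\le\Phi_{k,j}+\omega^2|\log\tau|\qquad(j\ge2).\tag{18}$$

Next consider the descent step. Since $\beta'g^+=(B-sI)w$, the new Krylov space is $\mathcal K_j^+=(B-sI)\mathcal K_j\subseteq\mathcal K_{j+1}$. Hence

$$\beta'\operatorname{dist}(B^jg^+,\mathcal K_j^+)=\operatorname{dist}\big((B-sI)B^jw,\mathcal K_j^+\big)\ge\pi_{j+1}.\tag{19}$$

With (17), this is the first inequality in (15).

**Case 1.** $\pi_j=0$. This includes every $j\ge n$. Set $R=0$. The space $\mathcal K_j=\mathcal K_{j+1}$ is invariant and cyclic. So $\mathcal K_j^+$ is either this whole space or the complement in it of a unit eigenvector $y$ with $By=sy$. Since $\omega^2\log Q(y)=\psi(s)$, (15) follows from (18).

**Case 2.** $\pi_j>0$. Both $\mathcal K_j$ and $\mathcal K_j^+$ are hyperplanes in $\mathcal K_{j+1}$. Let $e$ and $y$ be their respective unit normals in that space. Put

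$$\gamma=\langle y,e\rangle,\qquad W=\mathcal K_{j+1}^\perp,\qquad R=\operatorname{dist}\big((B-sI)e,\mathcal K_j^+\big).$$

The middle term of (19) equals $R\pi_j$, which proves the identity in (16). Writing $z_W$ for the projection of $z$ onto $W$,

$$R^2=\langle y,(B-sI)e\rangle^2+\|(Be)_W\|^2.$$

The vector $(B-sI)y$ is orthogonal to $\mathcal K_j$. Its component along $e$ is $\langle y,(B-sI)e\rangle$, and its projection onto $W$ is $\gamma(Be)_W$. Therefore $\|(B-sI)y\|\le R$, and $\|Ey\|\le R+|s-1|$.

We have $(\mathcal K_j^+)^\perp=W\oplus\mathbb Ry$. By the Schur complement formula,

$$\det\big(Q|_{W\oplus\mathbb Ry}\big)=\det(Q|_W)\,\min_{z\in W}Q(y+z).\tag{20}$$

Take $z=0$. Since $\omega^2\log Q(y)\le2R^2+2\psi(s)$, (18) gives (15).

For (16), fix $z\in W$ and compare $\xi=e+z$ with $\xi'=y+\gamma z$. Clearly $\|\xi'\|\le\|\xi\|$. Split $E\xi'$ into three orthogonal parts.

- Its projection onto $\mathcal K_j$ has norm at most $|s-1|$, because $(B-sI)\xi'\perp\mathcal K_j$.
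- Its component along $e$ is $\langle y,E\xi\rangle$, because $\langle y,Ez\rangle=\gamma\langle e,Ez\rangle$.
- Its projection onto $W$ is $\gamma(E\xi)_W$, because $\xi'-\gamma\xi\in\mathcal K_j$.

Since $y\perp W$, we get $\|E\xi'\|^2\le\|E\xi\|^2+(s-1)^2$. As $Q(\xi)\ge1$,

$$Q(\xi')\le\big(1+(s-1)^2/\omega^2\big)\,Q(\xi).$$

Minimize over $z$, compare (20) with the same formula for $e$, and apply (18). □

*Proof of Proposition 1.* Start at $(K+1,2)$ and walk backward in time. From $(k+1,j)$,

- if $R_{k,j}\ge\theta/2$, go to $(k,j)$ and use (16);
- otherwise, go to $(k,j+1)$ and use (15).

The walk ends at some $(1,J)$. At most $n$ moves of the second kind have $R\ne0$, so the terms $2R^2$ add up to at most $\mathcal E/2$. By (4), (11), (12) and (14),

$$\sum_{k\le K}\mathrm{err}_k\le216\sum_{k\le K}\Delta_k+2\varepsilon^4n\omega^2=O(\varepsilon)\mathcal E.$$

Thus $\Phi_{1,J}\ge(\frac32-O(\varepsilon))\mathcal E>0$. For the initial matrix, $\mathcal K_{1,j}=\mathbb R^n$ when $j\ge n$. Hence $J\le n-1$ and $Y_{1,J}=\theta^J$.

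Exactly $K-J+2$ moves are of the first kind, so

$$Y_{K+1,2}\ge\theta^J(\theta/2)^{K-J+2}\ge\theta^2(\theta/2)^K.$$

The distance in the definition of $Y_{K+1,2}$ is at most $\|A_{K+1}-I\|^2\le8n^2\theta^2$. It follows that $\prod_{k\le K}\beta_k/\sqrt{p_k}\ge(\theta/2)^K/(8n^2)$.

Step $k$ multiplies the gradient norm by $(\beta_k/\sqrt{p_k})(p_k/a_k)$, and $p_k/a_k\ge\exp(-6\sqrt{\Delta_k})$ by Lemma 1. The gap equals $\frac12\|\nabla f\|_{A^{-1}}^2$, with $A_1\succeq\frac12I$ and $A_{K+1}\preceq2nI$. Therefore

$$\rho_K\ge\frac{\exp(-24\varepsilon^4n)}{256\,n^5}\Big(\frac{\theta^2}4\Big)^K.$$

Since $K\ge n\ge\varepsilon^{-8}$, this is at least $(\theta^2/5)^K$ when $\varepsilon$ is small enough. □

### 3.3 Choosing the instance

*Proof of Theorem 1.* Let $m=\lfloor\min\{n,\sqrt{DK}\}\rfloor$, so $1\le m\le K$. It suffices to bound $\rho_K^{1/K}$ below by a constant times $m/K$.

**Case 1.** $m\ge\varepsilon^{-8}$. Use $A_{m,\theta}$ with $\theta^2=\varepsilon^8m/K$. Then $V_1\le4m\theta^2\le D$, and Proposition 1 gives $\rho_K^{1/K}\ge\varepsilon^8m/(5K)$.

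**Case 2.** $m<\varepsilon^{-8}$. Use $A_{2,\theta}$ with $\theta^2=1/(16K)$. Then $r_1=\theta^2$ and $V_1=2\theta^2/(1-\theta^2)\le1/(4K)$. In (9) we have $|\log\kappa_k|\le2\sqrt{\Delta_k}$, so $\sum_{k\le K}|\log\kappa_k|\le1$. Hence $t_k\ge t_1/3$, and $r_k\ge1/(48K)\ge\varepsilon^8m/(48K)$ for all $k\le K$. □

## 4 The rate in fixed dimension

This section proves Theorem 2. Put $\Lambda=D+2$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ now depend only on $D$. The eigenvalues of every $A_k$, and every $\tau_k$, lie in $[1/\Lambda,\Lambda]$. By (2), $r\asymp t\asymp\beta^2\asymp\beta'^2$.

### 4.1 The contraction ratio falls slowly

In a $g$-step, $\mu=p=1$. So $\kappa=1$, $s=\sqrt{1+t}$ and $a^+=d$.

In an $Ag$-step, $\mu=\tau\le p\le1$, so $\tau^2\le\kappa\le1$. The switching rule gives $a^2\le(1+t)^2/(1+t/2)\le1+2t$. Also $\beta^2\le adt$, by (2) and $\langle h,A^{-1}h\rangle\ge1/d$. Then (3) yields

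$$\kappa^{-1}\le\tau^{-2}\le1+4\Lambda^2t.$$

In both cases, (9) gives $1/t^+\le1/t+4\Lambda^2$. Since $1/r=1+1/t$, the first claim of Theorem 2 follows.

Two more facts will be needed:

$$|s-1|=O(t)\ \text{ in every step},\qquad\log(1/\kappa)=\Omega(t)\ \text{ in every $Ag$-step}.\tag{21}$$

The first is clear for a $g$-step. In an $Ag$-step, $\tau\le s\le1/\tau$. Moreover $\kappa^{-1/2}=1+(\tau^{-1}-1)\cos^2\varphi$, where $\cos\varphi\ge1/\Lambda$ and $\tau^{-1}\ge\sqrt{1+t/2}$.

### 4.2 Charging the contraction ratios to the tail

Fix $K\ge2$, and let $k_0\le K$ be the first index with $r_{k_0}\ge1/K$. Earlier steps contribute at most $1$ to $\sum r_k$, and we are done if no such index exists. By Section 4.1, $t_k=\Omega(1/K)$ for $k_0\le k\le K+1$. Let $U=\sum_{k=k_0}^K\ell_k$.

By (9) and Bernoulli's inequality,

$$\log\kappa_k\le\log(t_{k+1}/t_k)\le\log\kappa_k+\Lambda^2\ell_k.\tag{22}$$

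Sum this and use (21). The $Ag$-steps contribute $O(U+\log K)$ to $\sum r_k$. Now consider a $g$-step $k$ with $k_0\le k\le K-2$.

**Case 1.** Step $k+1$ or step $k+2$ is an $Ag$-step. If $k'$ is the first such step, then $r_k\le r_{k'}$ by (22). Each $k'$ is charged at most twice.

**Case 2.** Both are $g$-steps. By (6), $a_{k+2}=d_{k+1}=\sqrt{1+t_k}+O(S_k)$. Lemma 1 and (22) give

$$r_k\le r_{k+2}\le4|\log\tau_{k+2}|=4\,\Big|\log\frac{\sqrt{1+t_{k+2}}}{a_{k+2}}\Big|=O(\ell_k+\ell_{k+1}).$$

Altogether, $\sum_{k\le K}r_k=O(U+\log K)$.

### 4.3 Potential reduction for the tail

It remains to show that $U=O(n\log K)$. We may assume $n\ge3$. The potential is $|T_k|$ at $\zeta=1+i/K$, which lies between $K^{-n}$ and $(\Lambda+2)^n$.

Call step $k$ *calm* if $\Delta_k\le\eta^2$, where the small constant $\eta$ depends only on $D$. At most $D/\eta^2$ steps are not calm. In a calm step, $\beta=O(\sqrt\eta)$, and $a,\tau,s$ are all $1+O(\eta)$.

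Let $[k_1,k_2]$ be a maximal interval of calm steps in $[k_0,K]$. Define

$$Z_k=\frac{T_k}{\prod_{k_1\le j<k}(1-S_j)},\qquad X_k=Z_{k+1}-Z_k,\qquad\nu_k=\frac{s_k-\zeta}{1-S_k}.$$

By (21) and $t_k=\Omega(1/K)$, we have $|s_k-\zeta|=O(\beta_k'^2)$. So (5) gives $|\nu_k|=O(\beta_{k+1}^2)$.

Use (8) to eliminate $M_{k+1}$ from (7) at step $k+1$. Since $S_{k+1}=p_{k+1}\|u_{k+1}\|^2/\beta_{k+2}^2$, the result is

$$X_{k+1}=\frac{p_{k+1}\nu_{k+1}}{\beta_{k+2}^2}\Big[\nu_kX_k+(d_{k+1}-s_k-S_k\nu_k)Z_{k+1}\Big].$$

For $k_1\le k\le k_2-2$, the factor in front is $O(1)$ and $|\nu_k|=O(\eta)$. We bound $d_{k+1}-s_k$ in two cases.

**Case 1.** $S_k\le\frac12$. By (6), $|d_{k+1}-s_k|\le\sqrt{2S_k}\,\|u_{k+1}\|=O(\sqrt{\eta S_kS_{k+1}})$.

**Case 2.** $S_k>\frac12$. In any step, $a^+=\langle P^2h,AP^2h\rangle/p=d+O(|\tau-1|)$. Hence $d_{k+1}=1+O(\eta)$, and $|d_{k+1}-s_k|=O(\eta S_k)$.

For small enough $\eta$ we obtain

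$$|X_{k+1}|\le\tfrac18\big(|X_k|+(S_k+S_{k+1})|Z_{k+1}|\big).$$

Put $L_k=|Z_k|+2|X_k|$. Since $|Z_{k+1}|\le|Z_k|+|X_k|$,

$$L_{k+1}\le\big(1+\tfrac14(S_k+S_{k+1})\big)L_k.$$

Suppose $k_2>k_1$, and let $U'=\sum_{k=k_1}^{k_2-1}\ell_k$. As $S_k\le\ell_k$,

$$K^{-n}\exp(U')\le|Z_{k_2}|\le L_{k_2-1}\le L_{k_1}\exp(U'/2).$$

By (7), $X_{k_1}=S_{k_1}\nu_{k_1}M_{k_1}$, so $L_{k_1}\le\exp(O(n))$. Therefore $U'=O(n\log K)$.

There are $O(1)$ calm intervals. Each of the $O(1)$ remaining steps has $\ell_k=\log(\beta_{k+1}^2/\beta_k'^2)=O(\log K)$. This proves $\sum_{k\le K}r_k\le C_Dn\log K$.

AM–GM now gives the first bound on $\rho_K$. Together with the lower bound on $r_k$, it gives $\rho_K=K^{-(1+o(1))K}$. Finally, Carleman's inequality states that

$$\sum_{k\le K}(r_1\cdots r_k)^{1/k}\le\mathrm e\sum_{k\le K}r_k.$$

Since $\mathrm e<3$, the inequality $\rho_k^{1/k}>3C_Dn/k$ cannot hold for all large $k$. This proves Theorem 2. □

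## 5 Leaving the cone

When $A$ is close to $I$, the contraction ratio is about $\beta^2$, so it is set by the off-diagonal entry $\beta=\langle g,Ah\rangle$. Vectors in the cone make an angle $O(\beta)$ with $g$, and their Rayleigh quotients see this entry only at second order. The vectors $g\pm h$ see it at first order.

> **Algorithm B.** Dilation along a mixture of two successive gradients
>
> **input** $A,b,x$
> **for** $k=1,\dots,K$
> &emsp;compute $g,a,c,t$; **if** $t=0$, take the steepest descent step and stop
> &emsp;compute $\beta,h$ and $\chi=\min\{1,\beta/\sqrt t\}$
> &emsp;let $v$ maximize $\Delta$ among the normalizations of $g$, $g+\chi h$ and $g-\chi h$
> &emsp;let $P=I+(\sqrt{\tau(v)}-1)vv^\top$
> &emsp;let $x\leftarrow P^{-1}(x-\nabla f(x)/a)$, $A\leftarrow PAP$, $b\leftarrow Pb$
> **end for**

No inverse is needed. As in [Gao26], $c=2(f(x)-f(x^\star))/\|\nabla f(x)\|^2$. Then (2) gives $\|v\|_{A^{-1}}$ for every $v\in\Pi$.

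*Proof of Theorem 3.* Let $\delta^2$ be the decrease obtained. Put $v_\pm=g\pm\chi h$ and $F(v)=\|v\|_A^2-\|v\|_{A^{-1}}^2$. By (2) and the choice of $\chi$,

$$F(v_+)-F(v_-)=4\chi(\beta+t/\beta)\ge4\sqrt t,\qquad\|v_+\|_{A^{-1}}^2+\|v_-\|_{A^{-1}}^2\le2(a+c).$$

Since $\|v_\pm\|\le\sqrt2$, the two norms of $v_\pm$ differ by at most $\sqrt2\,\delta$. So $|F(v_\pm)|\le2\sqrt2\,\delta\|v_\pm\|_{A^{-1}}+2\delta^2$. These estimates combine to give

$$\sqrt t\le\delta\sqrt{2(a+c)}+\delta^2.$$

The candidate $g$ gives $a+c\le2\sqrt{1+t}+\delta^2$. Hence $\sqrt t\le2\delta(1+t)^{1/4}+3\delta^2$. Dividing by $\sqrt{1+t}$ yields $\sqrt r\le2\delta+3\delta^2$, which forces $\delta\ge\sqrt r/3$.

Each step therefore reduces $V$ by at least $r/9$. So $\sum_kr_k\le9V(A)$, and AM–GM finishes the proof. □

The standard chain argument [Nes04] shows that, for $D\le K$, no choice of directions in $\operatorname{span}\{g,Ag\}$ improves the order $D/K$. Take $A_{K+1,\theta}$ with $\theta^2=D/(16K)$, so that $V(A)\le D$. In the original coordinates, $x^{K+1}\in\operatorname{span}\{e_1,\dots,e_K\}$. The last coordinate of $x^\star$ has size $\theta^K/\det A\ge\theta^K$. Since $A\succeq\frac12I$, this gives $\rho_K\ge\frac14(D/(16K))^K$.
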